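# Cascaded Tikhonov regularization with variable mass and Hessian-driven damping: the optimal round complexity of stable convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many rounds of first-order queries are needed to solve a linearly constrained smooth convex problem stably. Stability means that a perturbation of the data of normalized size $\delta$ moves the computed point by at most $S\delta$. Tikhonov regularization achieves this at the price of a factor $\log(1/\delta)$. We show that the optimal factor is only $\sqrt{\log(1/\delta)/\log S}$ on the objective part of the complexity, until it saturates, and that there is no factor on the constraint part. The upper bound comes from a primal-dual scheme with variable mass and Hessian-driven damping, whose Tikhonov regularized steps are solved simultaneously. The matching lower bound holds at every perturbation size and for any number of queries per round.

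**Keywords** Convex optimization · Tikhonov regularization · Variable mass · Hessian-driven damping · Stability · Oracle complexity

## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$

where $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f$ is convex with $L$-Lipschitz gradient, and $A:\mathcal X\to\mathcal Y$ is linear with $\|A\|\le M$. Its Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$.

Building on the variable mass dynamics of Castera et al. [7], Sun, Guo, He and Guo [16] study the system

$$\begin{cases}m(t)\ddot x+\frac{\alpha}{t^q}\dot x+\gamma\frac{d}{dt}\nabla_x\mathcal L_t(x,\lambda)+t^s\nabla_x\mathcal L_t(x,\lambda)=0,\\[2pt] \dot\lambda=(\alpha-1)(t^{q+s}-\gamma qt^{q-1})\nabla_\lambda\mathcal L_t(x+\theta(t)\dot x,\lambda),\end{cases} \tag{2}$$

with $\mathcal L_t=\mathcal L+\frac{c}{2t^p}(\|x\|^2-\|\lambda\|^2)$. They prove rates and strong convergence to the minimal norm solution, and they leave explicit discretization open. Li and Xiao [11] obtain fast rates together with strong convergence for a related mixed-order system.

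In such systems inertia provides speed, while the Tikhonov term and the Hessian-driven damping are meant to make the result reliable. Since rates in continuous time change under time rescaling, they do not tell us what this reliability costs. We therefore count oracle calls. Suppose that a saddle point satisfies $\|x^*\|\le R$ and $\|\lambda^*\|\le\Lambda$, let $\varepsilon$ be the target accuracy, and put

$$\kappa=\frac{LR^2}{\varepsilon},\qquad \chi=\frac{M\Lambda R}{\varepsilon}.$$

Without a stability requirement, the complexity of (1) is of order $\chi+\sqrt\kappa$ [8, 14].

Attia and Koren [3] show that Nesterov's method can amplify perturbations exponentially. The gradient method is stable, but needs order $\kappa$ steps [1]. In [4], Attia and Koren recover stability by solving a Tikhonov regularized problem to high precision. This multiplies $\sqrt\kappa$ by the logarithm of the inverse perturbation size, and they ask whether the logarithm can be removed. Zhang et al. [19] obtain similar bounds, also with logarithmic losses, for minimization and saddle point problems. For (1), this approach costs $\mathcal O((\chi+\sqrt\kappa)\log(e/\delta))$.

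We prove that the optimal number of rounds is

$$N^*\asymp \chi+\sqrt\kappa+\min\left\{\sqrt{\frac{\kappa\log(1/\delta)}{\log S}},\ \frac{\kappa}{\log S}\right\}. \tag{3}$$

A round may contain several queries, as in one pass over a data set. The contributions are the following.

(i) We give a scheme modelled on (2) whose implicit steps are Tikhonov regularized problems, each anchored at the state of the preceding one. Solving them simultaneously replaces $\log(1/\delta)$ by its square root on the objective term and removes it from the constraint term. Only $\mathcal O(\log(S/\delta))$ queries per round are used.

(ii) We prove a matching lower bound for every $\delta$. The part concerning $\kappa$ also holds for randomized methods. In particular, the logarithmic loss cannot be removed entirely for unconstrained problems.

(iii) An explicit form of the scheme uses one gradient per iteration. It attains the optimal complexity $\chi+\sqrt\kappa$ with $S=\exp(\mathcal O(1+LR/(M\Lambda)))$, independently of $\varepsilon$ and $\delta$.

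Several tools are borrowed. Gradient differences as a form of Hessian-driven damping are used in [5], and first-order reformulations of such systems go back to [2]. Updating all time steps together is the idea of waveform relaxation [10]. A square-root law is known for polynomial approximation of the linear heat flow [9, 15]. The lower bound uses Nesterov's chain [13] and the techniques of [12, 18] for hiding it. Its new ingredient is a pair of almost coincident copies of the chain inside one convex function.

Section 2 fixes the model. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 gives two examples.

## 2 Preliminaries

The spaces $\mathcal X,\mathcal Y$ are separable and infinite-dimensional. The letters $c,C$ denote positive absolute constants that may change between occurrences. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

Let $\mathcal P$ be the class of problems (1) having a saddle point with $\|x^*\|\le R$ and $\|\lambda^*\|\le\Lambda$. Set

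$$\operatorname{err}(x)=f(x)-f(x^*)+2\Lambda\|Ax-b\|.$$

Since $f(x)-f(x^*)\ge-\Lambda\|Ax-b\|$, this quantity dominates $|f(x)-f(x^*)|$, $\Lambda\|Ax-b\|$ and the gap $\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)$.

A *method with $N$ rounds and width $w<\infty$* submits at most $w$ pairs $(x,\lambda)$ in each round. For each pair it receives $f(x)$, $\nabla f(x)$, $Ax-b$ and $A^*\lambda$. Its queries and its output are arbitrary Borel functions of the earlier answers and, if it is randomized, of a random seed. It may know all the parameters.

**Definition 2.1** Problems $(f,A,b)$ and $(f',A,b')$ in $\mathcal P$ are *$\delta$-close* if

$$R\sup_x\|\nabla f(x)-\nabla f'(x)\|+\Lambda\|b-b'\|\le\delta\varepsilon .$$

A deterministic method is *$(\varepsilon,\delta,S)$-stable* if its output has $\operatorname{err}\le\varepsilon$ on every problem of $\mathcal P$, and its outputs on $\delta$-close problems are at distance at most $S\delta R$. We write $N^*$ for the least number of rounds of such a method.

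Replacing $(f,A,b)$ by $(f(R\,\cdot),\Lambda RA,\Lambda b)/\varepsilon$, we assume in all proofs that

$$R=\Lambda=\varepsilon=1,\qquad L=\kappa,\qquad M=\chi .$$

**Lemma 2.1** [6, Theorem 4.4] Let $\Phi$ be convex and $\Gamma$-smooth, with minimizer $X^*$. After $j$ steps of the accelerated gradient method from $X^0$, the residual $\Phi-\min\Phi$ is at most $2\Gamma\|X^0-X^*\|^2/(j+1)^2$.

The next lemma is the interpolation theorem of [17]. We include a proof because our index set is infinite.

**Lemma 2.2** Let $(y_i,g_i,\phi_i)_{i\in I}$ be a nonempty family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ with

$$\phi_i-\phi_j-\langle g_j,y_i-y_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0\qquad(i,j\in I). \tag{4}$$

Then some convex $1$-smooth $F$ satisfies $F(y_i)=\phi_i$ and $\nabla F(y_i)=g_i$ for all $i$. Conversely, the values and gradients of a convex $1$-smooth function satisfy (4).

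*Proof* The converse is standard [13]. Put $\varphi(y)=\sup_j\{\phi_j+\frac12\|g_j\|^2+\langle g_j,y-y_j\rangle\}$. By (4), the supremum at $y_i-g_i$ is attained for $j=i$. Hence $g_i\in\partial\varphi(y_i-g_i)$ and $\varphi(y_i-g_i)=\phi_i-\frac12\|g_i\|^2$. The Moreau envelope of $\varphi$ is the required $F$. ∎

**Lemma 2.3** (i) Let $G$ be holomorphic near the half-disk $\{|s-1|\le B,\ \operatorname{Re}s\le1\}$. Suppose that $|G|\le M_1$ on its diameter and $|G|\le M_2$ on its arc, with $M_1,M_2\ge1$. Then $|G(s)|\le M_1M_2^{2|s-1|/B}$ on the half-disk.

(ii) Let $\Psi$ be holomorphic near $\{|\theta|\le r\}$, with $\Psi(0)=1$ and $|\Psi|\le e^H$ on this disk, where $H\ge1$. Then $\int_{-r/2}^{r/2}|\Psi|^2\ge cr/H$.

*Proof* (i) The harmonic measure of the arc is

$$\frac2\pi\arg\frac{B+i(1-s)}{B-i(1-s)}\le\frac4\pi\arcsin\frac{|s-1|}B\le\frac{2|s-1|}{B}.$$

Apply the maximum principle to $\log|G|$.

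(ii) Let $p$ be the Taylor polynomial of $\Psi$ of degree $l=\lceil8H\rceil$. The Legendre polynomials satisfy $(2j+1)P_j(0)^2\le2$. Since $p(0)=1$, the root mean square of $p$ on $[-r/2,r/2]$ is therefore at least $(2l+2)^{-1/2}$. By Cauchy's estimates, $|\Psi-p|\le e^H2^{-l}\le\frac12(2l+2)^{-1/2}$ on that interval. ∎

## 3 Convergence rate and stability of a variable mass scheme

Fix integers $K\ge1$ and $P\ge2K$, and a step $\beta>0$. Put

$$m=\frac KP,\qquad\gamma=\frac\beta K,\qquad m_k=\max\Big\{\frac1k,m\Big\}\quad(k\ge1).$$

Let $t_0=0$ and $t_1=1$. For $k\ge1$, define $t_{k+1}>1$ by $m_{k+1}t_{k+1}(t_{k+1}-1)=m_kt_k^2$. Set $a_0=1$ and $a_k=m_kt_k$.

Starting from $x_{-1}=x_0=G_0=0$ and $\lambda_0=0$, consider for $0\le k<P$ the scheme

$$\begin{cases}t_{k+1}(x_{k+1}-x_k)-(t_k-1)(x_k-x_{k-1})+\gamma k(G_{k+1}-G_k)+\gamma a_{k+1}G_{k+1}=0,\\[2pt] k(\lambda_{k+1}-\lambda_k)+a_{k+1}\lambda_{k+1}=\beta Kt_{k+1}(Ax_{k+1}-b),\end{cases} \tag{5}$$

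where $G_k=\nabla f(p_k)+A^*\lambda_k$ for $k\ge1$. The *implicit variant* takes $p_k=x_k$. The *forward variant* takes $p_k=x_{k-1}$, and for it we assume $\gamma L\le\frac12$ and $\beta\|A\|\le1$. Each step has a unique solution, as (11) below shows.

With time step $m$ and large $k$, (5) is a finite difference form of

$$m\ddot x+\tfrac{3m}{t}\dot x+2\gamma\tfrac d{dt}\nabla_x\mathcal L+\gamma\nabla_x\mathcal L=0,\qquad 2\dot\lambda=\beta P(Ax-b)-\lambda .$$

Thus $m_k$ plays the role of the mass in (2). The proofs do not use this interpretation.

Since $1\le m_k/m_{k+1}\le1+1/k$, induction gives $t_k^2\le t_{k+1}(t_{k+1}-1)\le t_k(t_k+1)$. Consequently, for $k\ge1$,

$$t_k+\tfrac12\le t_{k+1}\le t_k+1,\qquad \tfrac{k+1}2\le t_k\le k,\qquad 1\le a_{k-1}\le a_k\le\max\{1,mk\}. \tag{6}$$

Moreover, $a_{k+1}(t_{k+1}-1)=a_kt_k$. As long as $mk\le1$, we have $t_k=k$ and $a_k=1$. In particular $t_2=2$, so $k\le2(t_k-1)$ for $k\ge2$.

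**Proposition 3.1** Both variants satisfy $\operatorname{err}(x_P)\le C/(\beta P)$.

*Proof* Write $g_k=\nabla f(p_k)$, $r_k=Ax_k-b$ and $z_k=x_{k-1}+t_k(x_k-x_{k-1})$. Eliminating $\lambda$ from (5) gives

$$e_k:=z_{k+1}-z_k=-\beta^2t_{k+1}A^*r_{k+1}-\gamma a_{k+1}g_{k+1}-\gamma k(g_{k+1}-g_k). \tag{7}$$

Let $\ell_k$ be the affine minorant of $f$ tangent at $p_k$. Put

$$F_k=f(x_k)-f(x^*),\qquad B_k=(f-\ell_k)(x_k)\ge0,\qquad D_k=(f-\ell_k)(x^*)\ge0,$$

and define the energy

$$\mathcal E_k=\gamma a_kt_k(F_k-B_k)+\gamma kD_k+\tfrac{\beta^2}2t_k^2\|r_k\|^2+\tfrac12\|z_k-x^*\|^2,\qquad \mathcal E_0=\tfrac12\|x^*\|^2 .$$

With $v=z_{k+1}-x^*$, the increment of the last term is $\langle e_k,v\rangle-\frac12\|e_k\|^2$. We estimate the three terms of (7) against $v$.

From $Av=t_{k+1}r_{k+1}-(t_{k+1}-1)r_k$ and $t_{k+1}-1\le t_k$, we get

$$t_{k+1}\langle r_{k+1},Av\rangle\ge\tfrac12t_{k+1}^2\|r_{k+1}\|^2-\tfrac12t_k^2\|r_k\|^2. \tag{8}$$

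From $\langle g_{k+1},v\rangle=t_{k+1}\ell_{k+1}(x_{k+1})-(t_{k+1}-1)\ell_{k+1}(x_k)-\ell_{k+1}(x^*)$ and $a_{k+1}\ge1$, we get

$$a_{k+1}\langle g_{k+1},v\rangle\ge a_{k+1}t_{k+1}(F_{k+1}-B_{k+1})-a_kt_kF_k+D_{k+1}. \tag{9}$$

For $k\ge1$ and $\Delta=g_{k+1}-g_k$, we have

$$\langle\Delta,p_{k+1}-x^*\rangle=D_{k+1}-D_k+(f-\ell_k)(p_{k+1}). \tag{10}$$

**Case I: the implicit variant.** Here $B_k=0$ and $v=p_{k+1}-x^*+(t_{k+1}-1)(p_{k+1}-p_k)$. By (10) and monotonicity, $\langle\Delta,v\rangle\ge D_{k+1}-D_k$. Together with (8) and (9), this gives $\mathcal E_{k+1}\le\mathcal E_k$ for all $k\ge0$.

**Case II: the forward variant.** Here $v=p_{k+1}-x^*+(t_k-1)(p_{k+1}-p_k)+e_k$, and the last term of (10) equals $B_k$. Smoothness gives $\langle\Delta,p_{k+1}-p_k\rangle\ge B_k+\|\Delta\|^2/(2L)$. For $k\ge2$, Young's inequality and $a_k\le k\le2(t_k-1)$ yield

$$k\langle\Delta,v\rangle\ge k(D_{k+1}-D_k)+a_kt_kB_k-L\|e_k\|^2 .$$

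Since $\gamma L\le\frac12$, it follows that $\mathcal E_P\le\mathcal E_2$.

We have $\beta\|b\|\le\beta\|A\|\le1$ and $\gamma\|\nabla f(x)\|\le2+\|x\|$. Hence (7) bounds $x_1$ and $x_2$ by absolute constants, and $\mathcal E_2\le C$.

It remains to absorb $B_P$. Apply the convexity of $f-\ell_P$ to

$$x_P=\frac1{t_P}x^*+\Big(1-\frac1{t_P}\Big)\Big(x_{P-1}+\frac{z_P-x^*}{t_P-1}\Big),$$

and use $f-\ell_P\le\frac L2\|\cdot-x_{P-1}\|^2$. This gives $a_Pt_PB_P\le PD_P+L\|z_P-x^*\|^2$.

In both cases we conclude that $\gamma a_Pt_PF_P+\frac{\beta^2}2t_P^2\|r_P\|^2\le C$. Since $\gamma a_Pt_P=\beta t_P^2/P$ and $t_P\ge P/2$, we obtain

$$F_P+\frac{\beta P}2\|r_P\|^2\le \frac C{\beta P}.$$

The claim follows from $2\|r_P\|\le\frac{\beta P}2\|r_P\|^2+\frac2{\beta P}$. ∎

**Proposition 3.2** In both variants, the iterates for two $\delta$-close problems satisfy $\|x_P-x'_P\|\le4\beta Pe^{3K}\delta$.

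*Proof* Put $h_k=k-1+a_k\in[k,2k]$, $\rho_k=a_k/a_{k+1}$ and $\nu_k=(a_k-1)/h_k$, with $\nu_0=0$. For $\zeta_k=z_k+\gamma kG_k$, the first equation of (5) gives

$$z_{k+1}=\zeta_k-\gamma h_{k+1}G_{k+1},\qquad \zeta_{k+1}=(1-\nu_{k+1})\zeta_k+\nu_{k+1}z_{k+1}.$$

Introduce the state $W_k=(X_k,Y_k,V_k)$ by

$$X_k=t_kx_k,\qquad Y_k=h_k\lambda_k/K,\qquad V_k=(\zeta_k-\nu_kX_k)/m .$$

Then $W_0=0$ and $z_{k+1}=X_{k+1}-\rho_kX_k$. Thus (5) becomes

$$\begin{aligned}X_{k+1}+\gamma h_{k+1}\nabla f(p_{k+1})+\beta A^*Y_{k+1}&=(\rho_k+\nu_k)X_k+mV_k,\\ Y_{k+1}-\beta(AX_{k+1}-t_{k+1}b)&=(1-\nu_k)Y_k,\\ V_{k+1}&=(1-\nu_{k+1})V_k+\omega_kX_k,\end{aligned} \tag{11}$$

where $m\omega_k=\nu_k-\nu_{k+1}+\nu_{k+1}(1-\rho_k-\nu_k)$. Denote the right-hand side by $\mathcal M_kW_k$. We claim that

$$\|\mathcal M_k-I\|\le3m. \tag{12}$$

By (6), $0\le\nu_k\le m$. If $m(k+1)\le1$, then $\rho_k=1$ and $\nu_k=\nu_{k+1}=\omega_k=0$. Otherwise, $0\le1-\rho_k\le1/(k+1)<m$, and $\alpha:=a_{k+1}-a_k=a_{k+1}(1-\rho_k)$ lies in $[0,m]$. Therefore

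$$|\nu_{k+1}-\nu_k|=\frac{|\alpha(1-\nu_k)-\nu_k|}{h_{k+1}}\le m^2,\qquad|\omega_k|\le2m .$$

This proves (12).

In the implicit variant, the left-hand side of (11) is the identity plus a continuous monotone operator of $W_{k+1}$. Its inverse is everywhere defined and nonexpansive.

In the forward variant, move the gradient to the right. It is constant for $k=0$. For $k\ge1$, the map $X\mapsto X-\gamma h_{k+1}\nabla f(X/t_k)$ is nonexpansive, because $\gamma Lh_{k+1}/t_k\le2$.

In both variants, the step $W_{k+1}=\mathcal J_k(W_k)$ is therefore $(1+3m)$-Lipschitz. Passing to a $\delta$-close problem adds to (11) a term of norm at most $2\beta P\delta$. Hence $\|W_P-W_P'\|\le2\beta P^2e^{3mP}\delta$. Divide by $t_P\ge P/2$. ∎

We now give two ways of running (5) with the oracle.

**The explicit method.** Suppose that $\gamma\kappa\le\frac38$ and $\beta\chi\le\frac12$. Equip $\mathcal X$ with the inner product $\langle(I-\beta^2A^*A)\,\cdot,\cdot\rangle$, and apply the forward variant in this space. The new squared norm lies between $\frac34$ and $1$ times the old one, so the assumptions of that variant hold.

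In the original inner product, the left-hand side of (7) becomes $(I-\beta^2A^*A)e_k$. The implicit term cancels, and we obtain

$$\begin{aligned}y_k&=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),\\ x_{k+1}&=y_k-\beta^2A^*(Ay_k-b)-\frac{\gamma k}{t_{k+1}}\big(\nabla f(x_k)-\nabla f(x_{k-1})\big)-\gamma m_{k+1}\nabla f(x_k).\end{aligned} \tag{13}$$

Propositions 3.1 and 3.2 hold for (13), with $6$ in place of $4$ in the latter.

**The cascade.** Consider the implicit variant. Given $W$, write $\mathcal M_kW=(X^\circ,Y^\circ,V^\circ)$, $t=t_{k+1}$, $h=h_{k+1}$ and $Y(X)=Y^\circ+\beta(AX-tb)$. Then $\mathcal J_k(W)=(X^*,Y(X^*),V^\circ)$, where $X^*$ minimizes the Tikhonov regularized augmented Lagrangian

$$\Phi(X)=\gamma ht\,f(X/t)+\tfrac12\|X-X^\circ\|^2+\tfrac12\|Y(X)\|^2. \tag{14}$$

This function is $\Gamma$-smooth with $\Gamma=1+4\gamma\kappa+\beta^2\chi^2$.

The cascade keeps estimates $\hat W_0,\dots,\hat W_P$, all initially zero. In one *sweep* it does the following for all $k<P$ simultaneously:

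1. Form (14) with $W=\hat W_k$.
2. Perform $\lceil8\sqrt\Gamma\rceil$ accelerated gradient steps from $\hat X_{k+1}$, reaching a point $X$.
3. Replace $\hat W_{k+1}$ by $(X,Y(X),V^\circ)$.

A sweep takes $\mathcal O(\sqrt\Gamma)$ rounds of width $P$. The output is $\hat x=\hat X_P/t_P$.

Solving the $P$ steps one after another to precision $\delta$ would take order $P\log(1/\delta)$ such runs. The next result replaces this product by a sum.

**Proposition 3.3** Let $\beta P\ge1$. After $s\ge1$ sweeps,

$$\|\hat x-x_P\|\le16^P2^{-s},\qquad \operatorname{err}(\hat x)\le\operatorname{err}(x_P)+C\,256^P2^{-s}.$$

*Proof* The quadratic terms of (14) give

$$\Phi(X)-\min\Phi\ge\tfrac12\|X-X^*\|^2+\tfrac12\|Y(X)-Y(X^*)\|^2 .$$

By Lemma 2.1, a sweep thus divides the distance from $\hat W_{k+1}$ to $\mathcal J_k(\hat W_k)$ by at least $4$, where $\hat W_k$ is the estimate before the sweep. Since $\mathcal J_k$ is $3$-Lipschitz, the errors $d_k=\|\hat W_k-W_k\|$ satisfy

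$$d_{k+1}^{\rm new}\le\tfrac14(d_{k+1}+3d_k)+3d_k\le\tfrac14d_{k+1}+4d_k .$$

Each sweep therefore halves $\max_k16^{-k}d_k$.

The left-hand side of (11) fixes the point $(t_{k+1}x^*,h_{k+1}\lambda^*/K,0)$. Hence $\|\mathcal J_k(0)\|\le6(k+1)$, and $\|W_k\|\le16^k$ by induction. So $d_k\le16^k2^{-s}$ after $s$ sweeps, which proves the first claim.

Put $\vartheta=16^P2^{-s}$, and let $\Phi$ be the function used for $\hat W_P$ in the last sweep. Its data $(X^\circ,Y^\circ)$ are within $C\vartheta$ of the exact data. Thus

$$\beta\|A(\hat X_P-X_P)\|=\|Y(\hat X_P)-Y(X_P)\|\le C\vartheta .$$

Lemma 2.1 gives $\Phi(\hat X_P)\le\Phi(X_P)+C\vartheta^2$. The quadratic terms of $\Phi$ at these two points differ by at most $C16^P\vartheta$. Consequently,

$$\gamma h_Pt_P\big(f(\hat x)-f(x_P)\big)\le C16^P\vartheta .$$

Since $\gamma h_Pt_P\ge1$ and $\beta t_P\ge\frac12$, the second claim follows. ∎

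**Theorem 3.1** There is an absolute constant $S_0$ such that the following hold for $S\ge S_0$ and $\kappa\ge1$, with suitable $K$, $P$ and $\beta$.

(i) The explicit method is $(\varepsilon,\delta,S)$-stable for all $\delta>0$ at once. It has width one and uses $\mathcal O(\chi+\sqrt\kappa+\kappa/\log S)$ rounds.

(ii) If $0<\log(1/\delta)\le\kappa/\log S$, the cascade is $(\varepsilon,\delta,S)$-stable. It has width $\mathcal O(\log(S/\delta))$ and uses

$$\mathcal O\left(\chi+\sqrt\kappa+\sqrt{\frac{\kappa\log(1/\delta)}{\log S}}\right)$$

rounds.

*Proof* Take $K=\lfloor\min\{\frac14\log S,\sqrt\kappa\}\rfloor$ and $\beta=C_*/P$. Here $C_*\ge1$ is chosen so that Proposition 3.1 gives $\operatorname{err}(x_P)\le\frac12$. For large $S_0$, we have $K\ge1$ and $6C_*e^{3K}+2\le S$.

For (i), take $P=\lceil C(\kappa/K+\chi)\rceil$ with $C$ large. Then $P\ge2K$, the step conditions of (13) hold, and Proposition 3.2 gives stability.

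For (ii), take $P=2K+\lceil\log(1/\delta)\rceil$. By Proposition 3.3, $\mathcal O(P)$ sweeps give $\operatorname{err}(\hat x)\le1$ and $\|\hat x-x_P\|\le\delta$. Stability again follows from Proposition 3.2. The number of rounds is

$$\mathcal O(P\sqrt\Gamma)=\mathcal O\big(P+\sqrt{\kappa P/K}+\chi\big).$$

If $\log S\le4\sqrt\kappa$, then $K\asymp\log S$, and the restriction on $\delta$ gives the stated bound. Otherwise $K\asymp P\asymp\sqrt\kappa$, and the bound is $\mathcal O(\chi+\sqrt\kappa)$. ∎

## 4 Lower bounds for all first-order methods

The notation of this section is independent of Section 3. Let $\kappa\ge\kappa_0$ and $S\ge S_0$, where $\kappa_0$ and $S_0$ are large absolute constants. Given $N$, put

$$J=\Big\lfloor\sqrt{\kappa/164}\Big\rfloor,\qquad n=N+J,\qquad\mu=J^{-2},\qquad K=\log S,$$

$$r=\frac{C_1K}J,\qquad B=\Big(\frac{C_1n}J\Big)^2,\qquad\tau=2\delta J^{-3/2}.$$

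The constant $C_1\ge2$ is fixed in Lemma 4.1, and we take $S_0\ge C_1^2$. Note that $nr=K\sqrt B$ and $B\ge C_1^2$.

**Assumption 4.1** $4r^2B\le1$ and $9KB\le\log(1/\delta)$.

For $x\in\mathbb R^n$, set $x_0=x_{n+1}=0$ and $(Zx)_j=\frac12(x_{j-1}+x_{j+1})$. Let $E_k=\operatorname{span}(e_1,\dots,e_k)$ and $Q=\mu I+\frac14(I-Z)$. Define

$$q(x)=\tfrac12\langle Qx,x\rangle=\frac\mu2\|x\|^2+\frac1{16}\sum_{j=0}^n(x_j-x_{j+1})^2,$$

$$\mathcal D(x)=(1-x_1)^2+\sum_{j=1}^n(x_j-x_{j+1})^2 .$$

Then

$$q(x)-\tfrac18x_1+\tfrac1{16}=\tfrac\mu2\|x\|^2+\tfrac1{16}\mathcal D(x). \tag{15}$$

Associate with $x$ the polynomial $\xi_x$ given by $\xi_x(\cos\theta)=\sum_jx_j\sin(j\theta)/\sin\theta$. For $x\in E_{n-1}$, we have $\xi_{Zx}(z)=z\,\xi_x(z)$.

Let $\sigma$ be the probability measure on the rectangle

$$\Omega=\{s\in\mathbb C:\ 0\le\operatorname{Re}s\le2,\ |\operatorname{Im}s|\le B+1\}$$

with density proportional to $|s-3|^{-2}$. Define

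$$(Tx)(s)=\xi_x(e^{-r^2s}).$$

This is an injective real-linear map into $L^2(\sigma;\mathbb C)$, viewed as a real Hilbert space, and $\|Te_1\|=1$. We identify its range isometrically with $\mathbb R^n$.

Suppose that Assumption 4.1 holds and $|s|\le2B$. Then $|1-e^{-r^2s}|\le4r^2B\le1$, so $e^{-r^2s}=\cos\theta$ for some $|\theta|\le5r\sqrt B$. Since $|\sin j\theta/\sin\theta|\le je^{j|\theta|}$, we get

$$|\xi_x(e^{-r^2s})|\le n^{3/2}e^{5KB}\|x\|\qquad(|s|\le2B). \tag{16}$$

This range of $s$ contains $\Omega$.

The first lemma says that a point with small $\|Tx\|$ is far from optimal for the chain.

**Lemma 4.1** For a suitable absolute constant $C_1$, the following holds under Assumption 4.1. If $\|x\|\le2\sqrt J$ and $\|Tx\|\le SJ^2$, then $\mathcal D(x)>48/J$.

*Proof* The constants $c,C$ in this proof do not depend on $C_1$. Put $g(s)=r^2\xi_x(e^{-r^2s})$ and $G(s)=g(s)/(s-3)$. By (16) and the hypotheses,

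$$|g(s)|\le2K^2Be^{5KB}\le e^{8KB}\quad(|s|\le2B),\qquad \|g\|_{L^2(\sigma)}\le C_1^2K^2S\le e^{4K}.$$

The integral of $|s-3|^{-2}$ over $\Omega$ is at most $\pi\log3<4$. Hence $\int_\Omega|G|^2\le4e^{8K}$. The mean value inequality on unit disks gives $|G(1+iy)|\le2e^{4K}$ for $|y|\le B$. Lemma 2.3(i) now yields

$$|g(s)|\le8e^{4K}\big(e^{8KB}\big)^{4/B}\le e^{CK}\qquad(|s|\le1).$$

Let $d_0=1-x_1$ and $d_j=x_j-x_{j+1}$ for $j\ge1$. Summation by parts gives

$$\Psi(\theta):=\sum_{j=0}^nd_j\cos\big((j+\tfrac12)\theta\big)=\cos\tfrac\theta2\,\big[1-2(1-\cos\theta)\,\xi_x(\cos\theta)\big].$$

Thus $\Psi(0)=1$ and $\int_{-\pi}^\pi\Psi^2=\pi\mathcal D(x)$.

For complex $|\theta|\le r\le\frac12$, both $|\log\cos\theta|$ and $|1-\cos\theta|$ are at most $r^2$. Therefore $|\Psi(\theta)|\le e^{CK}$ on this disk. Lemma 2.3(ii) gives $\mathcal D(x)\ge cr/K=cC_1/J$. Choose $C_1>48/c$. ∎

We next place two copies of the chain in $\mathbb R^{2n}$, by means of

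$$\iota_\pm x=\big((I-\tau^2T^*T)^{1/2}x,\ \pm\tau Tx\big).$$

**Lemma 4.2** Under Assumption 4.1, the maps $\iota_\pm$ are well-defined linear isometries, and

$$\|\iota_+x-\iota_-x'\|^2\ge2\tau^2\big(\|Tx\|^2+\|Tx'\|^2\big)\qquad(x,x'\in\mathbb R^n). \tag{17}$$

Moreover, the quadratic form

$$\Sigma(x,x')=q(x)-q(x')-\langle\iota_-Qx',\iota_+x-\iota_-x'\rangle-\tfrac12\|\iota_+Qx-\iota_-Qx'\|^2$$

is positive definite on $E_{n-1}\times E_{n-1}$, and it is unchanged if $\iota_+$ and $\iota_-$ are exchanged.

*Proof* For $x\in E_{n-1}$, we have $TQx=h\,Tx$, where $h=\mu+\frac14(1-z)$ and $z=e^{-r^2s}$. On $\Omega$ we have $|z|\le1$, so $\operatorname{Re}(1-z)\ge\frac12|1-z|^2$. It follows that

$$\operatorname{Re}h-|h|^2\ge\mu-2\mu^2\ge\mu/2,\qquad|1-h|\le1,\qquad|h|\le\mu+r^2B\le\mu e^{2KB}.$$

By (16), $\tau\|T\|\le2\delta(n/J)^{3/2}e^{5KB}\le\delta e^{6KB}$. Assumption 4.1 therefore gives

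$$\tau\|T\|\,e^{2KB}\le\tfrac13. \tag{18}$$

In particular, $\iota_\pm$ are well-defined isometries, with $\langle\iota_+x,\iota_-x'\rangle=\langle x,x'\rangle-2\tau^2\langle Tx,Tx'\rangle$.

The left-hand side of (17) equals $\|x-x'\|^2+4\tau^2\langle Tx,Tx'\rangle$. Since $\|x-x'\|^2\ge2\tau^2\|Tx-Tx'\|^2$, we obtain (17).

With $e=x'-x$, the same formula for the inner product gives

$$\Sigma(x,x')=\tfrac12\langle(Q-Q^2)e,e\rangle+2\tau^2\langle TQx,T(I-Q)x\rangle+2\tau^2\langle TQe,T(I-Q)x\rangle .$$

Using $Q-Q^2\succeq\frac\mu4I$, the bounds on $h$, and (18), we find

$$\Sigma(x,x')\ge\mu\Big(\tfrac18\|e\|^2+\tau^2\|Tx\|^2-\tfrac23\tau\|e\|\,\|Tx\|\Big).$$

This is positive unless $x=x'=0$, since $\frac49<\frac12$ and $T$ is injective. ∎

**Theorem 4.1** Let $\kappa\ge\kappa_0$, $S\ge S_0$ and $0<\delta<1$. Consider a possibly randomized method of any finite width, with

$$N+1\le c\max\left\{\sqrt\kappa,\ \min\left\{\sqrt{\frac{\kappa\log(1/\delta)}{\log S}},\frac\kappa{\log S}\right\}\right\}. \tag{19}$$

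There are two $\delta$-close problems in $\mathcal P$, with $A=0$, $b=0$ and objectives differing by a linear function, that have the following property. With probability at least $\frac34$, either one output has $\operatorname{err}>\varepsilon$, or the outputs are more than $S\delta R$ apart. The two runs may share their random seed.

*Proof* We first work under Assumption 4.1.

*Step 1: gluing the two chains.* Let $0<\eta\le\tau$ be small. Constants in $\mathcal O(\eta)$ may depend on all the preceding parameters. Obtain $\tilde q$ from the sum defining $q$ by replacing each scalar square $u^2$ by $(|u|-\eta)_+^2$. Then $\tilde q$ is convex and $1$-smooth, and

$$0\le\tilde q\le q,\qquad q(x)-\tilde q(x)=\mathcal O(\eta\|x\|),\qquad\nabla q(x)-\nabla\tilde q(x)=\mathcal O(\eta).$$

Let $\tilde q_k$ retain only the terms with index $j\le k$. It depends only on $x_1,\dots,x_{k+1}$. It equals $\tilde q$ wherever $|x_j|<\eta/2$ for all $j>k$.

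Put $F_\pm=\tilde q\circ\iota_\pm^*$, and let $\mathcal U_\pm$ be the open $\eta/2$-neighbourhood of $\iota_\pm E_{n-1}$. Prescribe the value and gradient of $F_\pm$ at every $y\in\mathcal U_\pm$ with $\|y\|^2\ge1/J$. At the origin, prescribe the value $0$ and the gradient $0$.

Condition (4) holds for two points of the same sign, and for pairs containing the origin, because $F_\pm$ are convex and $1$-smooth. For points of opposite signs, near $\iota_\pm x$ and $\iota_\mp x'$, its left-hand side is

$$\Sigma(x,x')+\mathcal O\big(\eta(1+\|x\|+\|x'\|)\big).$$

Here $x$ and $x'$ stay away from zero. By Lemma 4.2, this expression is positive for all such pairs once $\eta$ is small.

Lemma 2.2 provides a convex $1$-smooth interpolant $F$. The data at the origin imply $0\le F\le\frac12\|\cdot\|^2$ and $\|\nabla F\|^2\le2F$.

*Step 2: the two objectives.* Let $\psi(u)=\int_0^u\min\{v_+,1\}\,dv$. Then $u-\frac12\le\psi(u)\le u_+$. For a linear isometry $U:\mathbb R^{2n}\to\mathcal X$, define

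$$H(x)=\frac1J\,\psi\big(JF(U^*x)-1\big),$$

$$f_\pm(x)=H(x)+J\psi\Big(\frac{\|x\|^2-H(x)}J-1\Big)-\frac18\langle U\iota_\pm e_1,x\rangle .$$

These functions have four properties.

(a) If $U^*x\in\mathcal U_\pm$, then $F$ may be replaced by $F_\pm$ in $H(x)$. Indeed, either the two functions agree at $U^*x$, or both are below $1/J$ there.

(b) The functions $f_\pm$ are convex and $41$-smooth. Convexity holds because $(u,v)\mapsto u+J\psi((v-u)/J-1)$ is convex and nondecreasing in each variable. For smoothness, note that $\psi''\le1$ and that $\psi''$ vanishes outside $[0,1]$. The inequality $\|\nabla F\|^2\le2F$ then shows that $H$ is $5$-smooth. The second occurrence of $\psi''$ is nonzero only for $\|x\|^2\le4J$, where it contributes at most $\|2x-\nabla H(x)\|^2/J\le36$.

(c) The middle term of $f_\pm$ vanishes for $\|x\|^2\le J$. For $\|x\|^2\ge4J$,

$$f_\pm(x)=\|x\|^2-\tfrac32J-\tfrac18\langle U\iota_\pm e_1,x\rangle>1.$$

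Since $f_\pm(0)=0$, each $f_\pm$ has a minimizer of norm at most $2\sqrt J$.

(d) The difference $f_+-f_-$ is linear, with gradient of norm $\tau/4$.

Consequently, the objectives $Jf_\pm(2\sqrt J\,\cdot)$ define $\delta$-close problems in $\mathcal P$. We undo this scaling and regard the method as running on $f_\pm$. It succeeds precisely when its outputs satisfy

$$f_\pm(x^\pm)-\min f_\pm\le1/J,\qquad\|x^+-x^-\|\le SJ^2\tau. \tag{20}$$

*Step 3: a round reveals one coordinate.* Choose $U$ uniformly among the isometries into a fixed $d$-dimensional subspace of $\mathcal X$. Fix a sign. Complete $(\iota_\pm e_j)_{j\le n}$ to an orthonormal basis of $\mathbb R^{2n}$, and let $v_1,\dots,v_{2n}$ be its image under $U$.

Give level $k$ to the queries of round $k+1$, and level $N$ to the output. Call a point $x$ of level $k$ *good* if

$$\|x\|>2\sqrt J\qquad\text{or}\qquad\sum_{j>k}\langle v_j,x\rangle^2<\eta^2/4 .$$

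Define $f^{(k)}$ as $f_\pm$, with $\tilde q_k\circ\iota_\pm^*$ in place of $F$. This function is determined by $v_1,\dots,v_{k+1}$. By (a) and (c), it agrees with $f_\pm$ near every good point of level $k$.

Consider the auxiliary run that answers the queries of level $k$ using $f^{(k)}$. Its points of level $k$ depend only on the seed and on $v_1,\dots,v_k$. Given these, each later $v_j$ is uniform on the unit sphere of a $(d-k)$-dimensional space. By Markov's inequality, a given point fails to be good with probability at most

$$\frac{32nJ}{\eta^2(d-N)} .$$

For large $d$, all points of both auxiliary runs are good with probability at least $\frac34$. On this event, the true and auxiliary runs coincide, by induction on the round. By Fubini's theorem, we can fix $U$ so that the event still has probability at least $\frac34$.

*Step 4: the method cannot succeed on this event.* Suppose that (20) holds. By (c), $\|x^\pm\|\le2\sqrt J$. Since the outputs are good, orthogonal projection gives $a^\pm\in E_N$ with

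$$\|a^\pm\|\le2\sqrt J,\qquad\|U^*x^\pm-\iota_\pm a^\pm\|<\eta/2 .$$

The vector $\bar a_j=(1-j/J)_+$ lies in $E_{n-1}$ and satisfies $\|\bar a\|^2\le J/3$ and $\mathcal D(\bar a)=1/J$. By (15), (a) and the bounds on $\psi$,

$$f_+(U\iota_+\bar a)+\frac1{16}\le\frac1{4J},\qquad f_+(x^+)+\frac1{16}\ge\frac{\mathcal D(a^+)}{16}-\frac3{2J}-\mathcal O(\eta).$$

Having chosen $\eta$ small enough, we deduce from (20) that

$$\mathcal D(a^+)\le48/J. \tag{21}$$

On the other hand, (17) and (20) give $\sqrt2\,\tau\|Ta^+\|\le SJ^2\tau+\eta$. Hence $\|Ta^+\|\le SJ^2$, and Lemma 4.1 contradicts (21).

*Step 5: the range of $N$.* If $48(N+1)<J$, Assumption 4.1 is not needed. Repeat the construction with $\iota_\pm x=(x,0)$, $F=F_+$ and a small $\eta>0$. The derivation of (21) is unchanged. It contradicts the bound $\mathcal D(a^+)\ge1/(N+1)$, which follows from $a^+\in E_N$ and the Cauchy–Schwarz inequality.

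If $48(N+1)\ge J$, then $n\le49(N+1)$. For small $c$, (19) forces $n$ to be a small multiple of both $J^2/K$ and $J\sqrt{\log(1/\delta)/K}$. Since $r^2B=C_1^4K^2n^2/J^4$ and $KB=C_1^2Kn^2/J^2$, Assumption 4.1 holds. ∎

We can now determine the complexity.

**Theorem 4.2** There are absolute constants $\kappa_0$ and $S_0$ such that, for $\kappa\ge\kappa_0$, $\chi\ge0$, $S\ge S_0$ and $0<\delta<1$,

$$N^*\asymp\frac{M\Lambda R}\varepsilon+\sqrt{\frac{LR^2}\varepsilon}+\min\left\{\sqrt{\frac{LR^2\log(1/\delta)}{\varepsilon\log S}},\ \frac{LR^2}{\varepsilon\log S}\right\}.$$

The implied constants are absolute.

*Proof* By Theorems 3.1 and 4.1, it only remains to show that $N^*+1\ge\chi$. We use the classical resisting oracle argument; compare [14]. Take $f=0$ and

$$Ax-b=\frac\chi2\sum_{j=1}^{N+1}(\alpha_{j-1}-\alpha_j)v_j,\qquad\alpha_0=\frac1{\sqrt{N+1}},\quad\alpha_j=\langle u_j,x\rangle,$$

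where $(u_j)$ and $(v_j)$ are orthonormal in $\mathcal X$ and $\mathcal Y$. This problem belongs to $\mathcal P$, with $x^*=\alpha_0\sum_ju_j$ and $\lambda^*=0$.

Choose $u_k$ and $v_k$ after seeing the queries of round $k$, orthogonal to all queries so far. Count the output as round $N+1$. The answers in round $k$ involve only indices $j\le k$, so this choice is consistent.

At the output, $\alpha_{N+1}=0$. The Cauchy–Schwarz inequality gives $\operatorname{err}=2\|Ax-b\|\ge\chi/(N+1)$. ∎

**Remark 4.1** The lower bound applies in particular to methods with one query per round. For these it is sharp when $\log(1/\delta)\ge\kappa/\log S$ or $\chi+\sqrt\kappa\ge\kappa/\log S$, by Theorem 3.1(i). In the remaining range, our matching upper bound uses simultaneous queries. The cascade saves rounds, but it can use more gradients in total than a single Tikhonov regularization.

## 5 Examples

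**Example 5.1** Let $A=0$, and let $f$ be the average of $k$ convex, $L$-smooth, $G$-Lipschitz losses. Assume that the averages considered have minimizers of norm at most $R$. Replacing one loss is a perturbation of size $\delta=2GR/(k\varepsilon)$, and a round requires one pass over the data.

Suppose that $e^{-\kappa}\le\delta\le\frac12$ and take $S=S_0$. By Theorem 3.1, accuracy $\varepsilon$ is reached in

$$\mathcal O\Big(\sqrt{\kappa\log(1/\delta)}\Big)$$

passes, and replacing one loss moves the output by $\mathcal O(GR^2/(k\varepsilon))$. The regularization method of [4] obtains the same guarantee in $\mathcal O(\sqrt\kappa\log(1/\delta))$ passes.

**Example 5.2** Fix $L,M,R,\Lambda>0$ and let $\varepsilon\to0$. With $S=S_0$, formula (3) gives $N^*\asymp\chi$ whenever

$$\log\frac1\delta\le\frac{\chi^2}\kappa=\frac{M^2\Lambda^2}{L\varepsilon}.$$

Stability against exponentially small perturbations then costs only a constant factor in rounds.

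The ratio $\kappa/\chi=LR/(M\Lambda)$ does not depend on $\varepsilon$. Taking $\log S\asymp1+\kappa/\chi$ in Theorem 3.1(i), the explicit iteration (13) reaches the optimal complexity with one value of $S$ for all $\varepsilon$ and $\delta$. Its final mass is $m\asymp(1+\kappa/\chi)/P$, which vanishes as the accuracy increases.

## 6 Conclusion

Formula (3) gives the cost of stability for problem (1) at every perturbation size. In the scheme that attains it, the mass sets the gain in speed, and Hessian-driven damping limits the amplification of perturbations to $e^{\mathcal O(mP)}$. Tikhonov regularization makes each step well conditioned, and overlapping the steps turns the logarithm into its square root.

Two questions remain open. For width one, $A=0$, $S=S_0$ and $1\le\log(1/\delta)\le\sqrt\kappa$, the complexity lies between the orders $\sqrt{\kappa\log(1/\delta)}$ and $\sqrt\kappa\log(1/\delta)$, and we have not closed this gap. Also, our methods are tuned to a prescribed accuracy. It would be useful to have a version that retains (3) while converging strongly to the minimal norm solution.
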